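\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{One Spare Channel Gives Constant-Factor Optimal Regular Delivery of Packets for Success Probabilities in a Fixed Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in a cyber-physical system must deliver packets at regular intervals and with little energy, and the tolerated rate of late deliveries is often extremely small. Additive optimality guarantees do not resolve such rates. We study $N$ clients with arbitrary inter-delivery thresholds and energy costs, whose success probabilities lie in a fixed closed subinterval of $(0,1)$. We show that any policy using $L$ channels on average can be matched by one that never uses more than $L+1$: each client's violation rate grows by at most a constant factor, and its energy by at most a factor $1+\varepsilon$. The constant depends only on the interval and on $\varepsilon$. It does not depend on $N$, $L$, the thresholds, or how small the violation rates are. An explicit formula therefore gives the number of channels that a set of requirements needs, up to one channel and a constant factor in the tolerances. Without the spare channel, the loss can be exponential in $N/L^2$. For an unslotted model with exponential transmission times, we find a stationary law of an index policy exactly, and under this law two spare channels give the factor $2$.
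\end{abstract}

\section{Introduction}
A control loop closed over a wireless network depends on a steady supply of measurements. It may survive a few lost packets, but a long gap between deliveries must be very rare. The sensors share a limited number of channels and run on batteries, so the designer needs to know how many channels and how much energy a given level of regularity requires.

Guo, Singh, Kumar and Niu \cite{Guo} modeled this problem with $N$ clients, $L$ unreliable channels, and an inter-delivery threshold for each client. They solved Whittle's relaxation \cite{Whittle}, in which the channel constraint holds only on average. Assuming a global attractor as in \cite{Weber,Verloop}, they showed that the Whittle Index policy is asymptotically optimal when $N$ and $L$ grow in proportion and the client classes are fixed. Later work removed such assumptions for a two-class age-of-information model \cite{Kriouile} and, with other policies, for general restless bandits \cite{Hong1}. Exponential rates of convergence are known under further conditions \cite{Gast,Hong2}.

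These results control an additive gap for fixed client parameters and many channels. They do not say whether a particular sensor, among many that share a few channels, is late in a fraction $10^{-3}$ or $10^{-12}$ of the slots. Constant-factor approximations of a total reward \cite{Guha} do not settle this either. Violation tolerances are studied for a single channel in \cite{Li}, and through constrained Markov decision processes in \cite{Zhou}. For reliable links and zero tolerance, the problem is windows scheduling, where Bar-Noy and Ladner \cite{BarNoy} showed that $h+O(\log h)$ channels carry a load $h$. We know of no earlier guarantee for unreliable links that is multiplicative for each client and uniform in $N$, $L$ and the thresholds.

In this paper we prove such a guarantee, for success probabilities in a fixed interval $[p_-,p_+]\subset(0,1)$. With \emph{one} spare channel, every client attains its violation rate in the relaxed problem up to a constant factor, with almost the same energy (Theorem~\ref{th:main}). No attractor assumption is needed. This is a resource augmentation result in the sense of \cite{KP}. It gives a constant-factor bound for the cost of \cite{Guo} and an explicit admission rule (Corollary~\ref{co:admit}). The spare channel cannot be dropped, even for identical clients (Theorem~\ref{th:nospare}).

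Our policy is not the Whittle Index policy. It spreads the transmissions evenly over a calendar, built from binary trees as in windows scheduling, and resolves conflicts by an index. The main step is to show that the delay caused by other clients has a strictly lighter tail than the delay caused by a client's own link. With many channels we use the largest-weighted-delay rule, which Stolyar and Ramanan \cite{SR} analyzed for a single server. With few channels we reduce the drift of a smooth potential, an approach related to \cite{SS,VL}. Our potential controls the \emph{second} largest weighted delay.

The constant that these proofs give is large, and we have not tried to optimize it. In an unslotted model we obtain the explicit constant $m/(m-1)$ in stationarity, for $m\ge2$ spare channels and arbitrary link rates (Theorem~\ref{th:gibbs}).

\section{System Model}
There are $N$ clients and an access point (AP), and time is slotted. We write $U_n(t)=1$ if client $n$ transmits in slot $t$, and $U_n(t)=0$ otherwise. A transmission uses energy $E_n$ and succeeds with probability $p_n$, independently of everything else. The AP observes the outcomes, and its policy may be randomized and history dependent.

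Let $X_n(t)$ be the time since the last delivery of client $n$. Thus $X_n(0)=0$, and $X_n(t+1)$ equals $0$ after a delivery in slot $t$ and $X_n(t)+1$ otherwise. The \emph{attempt rate} and the \emph{violation rate} at an integer threshold $\tau\ge1$ under a policy $\pi$ are
\begin{align*}
u_n^\pi&:=\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\,U_n(t),\\
v_n^\pi(\tau)&:=\limsup_{H\to\infty}\frac1H\sum_{t<H}\Prob[X_n(t)\ge\tau].
\end{align*}
An inter-delivery time $D$ contains $(D-\tau)^+$ slots with $X_n\ge\tau$. For thresholds $\tau_n$ and an energy weight $\eta\ge0$, the cost of \cite{Guo} is therefore
\[
J^\pi:=\limsup_{H\to\infty}\frac1H\,\E\!\sum_{t<H}\sum_n\big(\bm1\{X_n(t)\ge\tau_n\}+\eta E_nU_n(t)\big).
\]

Let $L\ge1$ be an integer. A policy \emph{uses $L$ channels} if $\sum_nU_n(t)\le L$ in every slot. It \emph{uses $L$ channels on average} if the upper time average of $\E\sum_nU_n(t)$ is at most $L$. The optimal costs in these two classes are denoted by $J_L$ and $J_L^{\rm rel}$, so that $J_L^{\rm rel}\le J_L$.

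\begin{assumption}\label{as:range}
All $p_n$ lie in a fixed interval $[p_-,p_+]$, where $0<p_-\le p_+<1$.
\end{assumption}

This assumption is in force through Section~\ref{se:main}. Put
\[
q_n:=1-p_n,\quad \lambda_n:=-\ln q_n,\quad \lambda_\pm:=-\ln(1-p_\pm),
\]
and $\gamma:=\lambda_-/\lambda_+$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p_\pm$ and on a design parameter $\delta$ introduced below.

\section{Reduction to a Queueing Problem}
\subsection{The Relaxed Problem}
Define
\[
\nu_n(u,\tau):=\max_{j\in\{0,\ldots,\tau\}}q_n^{\tau-j}(1-jp_nu).
\]
Let $\phi_n(z):=e^{\lambda_nz}$ for $z\le0$ and $\phi_n(z):=1+z$ for $z\ge0$. The function $\phi_n$ is increasing, and
\begin{equation}\label{eq:lip}
\phi_n(z+a)\le e^{(1+\lambda_+)a}\phi_n(z),\qquad a\ge0.
\end{equation}

\begin{lemma}\label{le:relax}
The following hold.
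\begin{enumerate}
\item If $\pi$ uses $L$ channels on average, there are $u_n\in[0,1]$ with $\sum_nu_n\le L$ such that $u_n\le u_n^\pi$ and $\nu_n(u_n,\tau)\le v_n^\pi(\tau)$ for all $n$ and $\tau$, and
\begin{equation}\label{eq:lp}
\sum_n\big(\nu_n(u_n,\tau_n)+\eta E_nu_n\big)\le J^\pi.
\end{equation}
\item If $u\in(0,1]$ and $T=1/(p_nu)$, then
\[
\phi_n(T-\tau)/T\le 2q_n^{-2}\,\nu_n(u,\tau).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), take a sequence of horizons along which the average of $\E\,U_n(t)$ converges for every $n$, and call the limits $u_n$. For $t\ge j$ and $j\le\tau$,
\begin{align*}
\Prob[X_n(t)\ge j]&\ge1-p_n\textstyle\sum_{i=1}^j\E\,U_n(t-i),\\
\Prob[X_n(t+\tau-j)\ge\tau]&\ge q_n^{\tau-j}\,\Prob[X_n(t)\ge j].
\end{align*}
Averaging over $t$ along these horizons proves the claims.

For 2), note that $1-jp_nu=(T-j)/T$. If $\tau\le T-1$, take $j=\tau$. Otherwise take $j=\lfloor T\rfloor-1$. This gives $\nu_n\ge q_n^{\tau-T+2}/T$, and $\phi_n(z)\le2e^{\lambda_nz}$ for $z<1$.
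\end{proof}

The left side of \eqref{eq:lp} is separable, convex and piecewise linear in $(u_n)$, so it is easy to minimize. Its slopes $\eta E_n-jp_nq_n^{\tau_n-j}$, $j\ge1$, are the negatives of the Whittle indices of \cite{Guo}.

\subsection{A Calendar of Jobs}
Fix $u_n\in[0,1]$ with $\sum_nu_n\le L$. A client with $u_n=0$ has $\nu_n=1$. We never schedule it and omit it from now on. For the others, let $T_n:=1/(p_nu_n)$.

Let $0<\delta\le1/100$, and let $\Gamma$ be the number of grid points $\lambda_-(1+\delta)^i$, $i\ge0$, in $[\lambda_-,\lambda_+]$. The \emph{class} of client $n$ is the largest grid point $\mu\le\lambda_n$, so that $\lambda_n\le(1+\delta)\mu$. Put
\[
K:=\lceil L/\delta\rceil,\qquad T_0:=2\Gamma/(p_-\delta^2).
\]
The calendar is built in three steps.

\emph{Periods.} Let $\hat T_n:=\max\{T_n,T_0\}$. Add fictitious clients, with success probability $p_-$ and periods $\hat T_n\ge T_0$, until $\sum_n1/(p_n\hat T_n)=L$. Round each $\hat T_n$ down to the nearest number $T_n'=T_02^{j/K}$ with integer $j\ge0$. Since $2^{1/K}\le1+\delta/L$,
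\begin{equation}\label{eq:load}
L\le\sum_n\frac1{p_nT_n'}\le L+\delta,
\end{equation}
and every real client has $T_n/(1+\delta)\le T_n'\le T_n+T_0$.

\emph{Streams.} Clients with the same class and the same value of $j\bmod K$ have periods $\Theta2^d$, with a common $\Theta\in[T_0,2T_0)$ and integers $d\ge0$. Give each the size $2^{-d}$, and pack them in decreasing order of size into bins of capacity one. All bins but the last are filled exactly. Fill the last with \emph{blanks} whose sizes are powers of two. Each bin is a \emph{stream} $k$, with a class $\mu_k$ and a period $\Theta_k$.

At most $\Gamma K\le2\Gamma L/\delta$ streams contain blanks. Hence
\begin{equation}\label{eq:small}
\frac1{p_-\Theta_k}\le\delta\ \text{ for all }k,\qquad
\sum_{k\text{ with blanks}}\frac1{p_-\Theta_k}\le\delta L.
\end{equation}
By \eqref{eq:load}, there are at most $CL$ streams in all.

\emph{Jobs.} By Kraft's equality, the members of a stream can be placed at the leaves of a full binary tree, with size $2^{-d}$ at depth $d$. Stream $k$ releases \emph{jobs} at its root at times $0,\Theta_k,2\Theta_k,\ldots$ Each internal node passes its jobs alternately to its two children, and an independent fair coin decides which child comes first. Client $n$ then receives jobs with period exactly $T_n'$.

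\subsection{The Blocking Level}
Let $M:=L+1$. In each slot the AP \emph{serves} at most $M$ jobs. A job $i$ released at time $s_i$ may be served in slots $t\ge s_i$. Its \emph{height} is
\[
y_i(t):=\mu_i(t-s_i),
\]
where $\mu_i$ is its class. Each service of a job of client $n$ succeeds with probability $p_n$, and a job can \emph{finish} only on a success.

A client may have several unfinished jobs, but it has only one radio. A job becomes \emph{live} if, in its first slot, it belongs to a real client that has no live job. It stays live until its first success. Serving a live job is an actual transmission. When any other job is served, the channel stays silent and the AP simulates the outcome. This defines a policy that uses $M$ channels.

The \emph{blocking level} $w(t)$ is the largest height of a released, unfinished job that is not served in slot $t$. It is $0$ if there is no such job. Our goal is the following bound, conditionally on the coins of any one stream:
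\begin{equation}\label{eq:block}
\Prob[w(t)\ge x]\le Ce^{-(1+2\delta)x}\quad\text{for all }t,x\ge0.
\end{equation}

\begin{lemma}\label{le:reduce}
If \eqref{eq:block} holds, the resulting policy $\pi$ satisfies
\begin{equation}\label{eq:achieve}
u_n^\pi\le(1+\delta)u_n,\qquad v_n^\pi(\tau)\le C\,\frac{\phi_n(T_n-\tau)}{T_n}
\end{equation}
for all $n$ and $\tau$, where $C$ also depends on the constant in \eqref{eq:block}.
\end{lemma}
\begin{proof}
Client $n$ has at most one delivery per job. Hence $p_nu_n^\pi\le1/T_n'$, which is the first claim.

Condition on the coins of the client's stream, which fix its release times. Let $\mu$ be its class, and let $t_0$ be the first slot of one of its jobs. Suppose that it has no delivery in the $d$ slots starting at $t_0$. In each such slot $t_0+b$ it has a live job of height at least $\mu b$, so it transmits unless $w(t_0+b)\ge\mu b$. After the last $b$ for which this inequality holds, it transmits and fails in every slot. The probability of no delivery is thus at most
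\[
q_n^d+\sum_{b=0}^{d-1}\Prob[w(t_0+b)\ge\mu b]\,q_n^{d-1-b}\le Cq_n^d,
\]
because $(1+2\delta)\mu-\lambda_n\ge\delta\lambda_-$.

Now $X_n(t)\ge\tau$ requires that there be no delivery in slots $t-\tau,\ldots,t-1$. Let $o\ge0$ be the distance from $t-\tau$ to the next first slot of a job of the client. For large $t$ we have $o<T_n'$, and each value of $o$ occurs with long-run frequency at most $1/T_n'$. Therefore
\[
v_n^\pi(\tau)\le\frac C{T_n'}\sum_{o<T_n'}\min\{1,q_n^{\tau-o}\}\le\frac{C\phi_n(T_n'-\tau)}{p_nT_n'}.
\]
The bounds on $T_n'$ and \eqref{eq:lip} complete the proof.
\end{proof}

It remains to achieve \eqref{eq:block}. The exponent there must exceed one, although the utilization $L/(L+1)$ may be arbitrarily close to one.

\section{An Index Policy for Many Channels}\label{se:many}
In this section, blank jobs are discarded and every other job finishes at its first success.

\textit{Highest-First Policy}: In each slot, serve the $M$ highest released, unfinished jobs, or all of them if there are fewer.

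The \emph{work} of a job is the number of services that it needs. It is geometric, or zero for a blank. Let $G_k$ be the work of a job of stream $k$ sent to a random leaf, where a leaf at depth $d$ has probability $2^{-d}$. Put
\[
\rho_k:=\E G_k/\Theta_k,\qquad S:=\sum_k\rho_k/\mu_k.
\]
By \eqref{eq:load}, $L\le\sum_k\rho_k\le L+\delta$, and so $cL\le S\le CL$. All probabilities concerning the queue are conditional on the coins of one arbitrary stream $k_0$.

\begin{lemma}\label{le:work}
Let $\delta$ be small enough in terms of $p_\pm$. For each stream $k$, fix an interval in $[0,\infty)$ of length $\ell_k\le\ell$. Let $A$ be the total work that the streams release in their intervals. There is a constant $\theta_0\in(0,\lambda_-/2]$ such that
\begin{enumerate}
\item $|\E A-\sum_k\rho_k\ell_k|\le CL+\delta\ell$;
\item $\ln\E e^{\theta(A-\E A)}\le0.55\,\theta^2S(\ell+2T_0)$ for $|\theta|\le\theta_0$.
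\end{enumerate}
\end{lemma}
\begin{proof}
Stream $k$ contributes $m_k$ consecutive jobs, where $|m_k-\ell_k/\Theta_k|\le1$. For $k\ne k_0$, each has mean work $\E G_k$. By \eqref{eq:small}, both $\rho_{k_0}\ell_{k_0}$ and the mean work of stream $k_0$ lie in $[0,\delta\ell+C]$. This proves 1).

For $k\ne k_0$, we claim that the work $A'$ of any $m$ consecutive jobs satisfies $\E e^{\theta A'}\le(\E e^{\theta G_k})^m$. We use induction on the tree; at a leaf there is equality. The two subtrees of a node receive $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ consecutive jobs, in uniformly random order, and are independent given this order. If $a$ and $b$ are their one-job moment generating functions, then
\[
\E e^{\theta A'}\le(ab)^{\lfloor m/2\rfloor}\Big(\frac{a+b}2\Big)^{m\bmod2}\le\Big(\frac{a+b}2\Big)^m,
\]
which proves the claim.

A geometric variable with parameter $1-e^{-\mu}$ has variance-to-mean ratio $1/(e^\mu-1)<1/\mu$. By continuity and compactness, for small $\delta$ every stream without blanks has $\mathrm{Var}\,G_k\le\E G_k/\mu_k$. These streams contribute at most $S$ to $\sum_k\mathrm{Var}\,G_k/\Theta_k$.

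For the streams with blanks, and for the conditionally independent jobs of $k_0$, bound the variance per job by $2/p_-^2$. By \eqref{eq:small}, they contribute at most $4\delta L/p_-$, which is at most $0.05S$ for small $\delta$.

Finally, $m_k\le(\ell+2T_0)/\Theta_k$ and $\sum_k1/\Theta_k\le CS$. The one-job log moment generating functions have uniformly bounded third derivatives on $|\theta|\le\lambda_-/2$. Taylor's theorem gives 2).
\end{proof}

By Chernoff's bound, for every constant $a>0$ there is $c>0$ such that
\begin{equation}\label{eq:chernoff}
\Prob\big[|A-\E A|\ge aL\ell\big]\le2e^{-cL\ell},\qquad\ell\ge1.
\end{equation}

\begin{proposition}\label{pr:many}
For $\delta$ as in Lemma~\ref{le:work}, there is a constant $L_0$ such that the Highest-First Policy satisfies \eqref{eq:block} for all $L\ge L_0$, with $C$ independent of $L$.
\end{proposition}
\begin{proof}
Regard slot $-1$ as an empty slot, with $w(-1)=0$. A job served in slot $s$ has height at least $w(s)$, and $M$ jobs are served if $w(s)>0$. Since at most $M$ unfinished jobs are higher than $w(s)$, we also have $w(s+1)\le w(s)+\lambda_+$.

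Let $R_s$ be the work that remains after slot $s$ in the jobs served in slot $s$. By memorylessness,
\begin{equation}\label{eq:carry}
\E e^{\theta_0R_s}\le e^{CL}.
\end{equation}
It suffices to treat $x\ge x_0$, for a large constant $x_0$. Fix $t$, and define the line
\[
f(s):=0.9x-\lambda_-(t-s).
\]
Every height grows at least as fast as $f$. We split the event $w(t)\ge x$ into two cases.

\emph{Case 1: $w(s)<f(s)$ for some $s\in[-1,t)$.} Take the last such $s$, and put $m=t-s$. Then $f(s)>0$ and $m\ge x/(10\lambda_+)$. In each of the slots $s+1,\ldots,t$, the policy serves $M$ jobs that are on or above the line. Each such job $i$ has $y_i(t)\ge f(t)$. If $y_i(s)\ge f(s)$, it was served in slot $s$. Otherwise
\[
s-f(s)/\mu_i<s_i\le t-f(t)/\mu_i,
\]
and this interval has length at most $(1-\gamma)m$.

Thus $Mm\le R_s+A$, where $A$ is the work released in these intervals. For fixed $s$ the intervals are deterministic, and $\E A\le(1-\gamma)Mm+CL$. By \eqref{eq:chernoff} and \eqref{eq:carry}, the inequality has probability at most $3e^{-cLm}$ when $x_0$ is large. Summing over $m\ge x/(10\lambda_+)$ bounds the probability of Case~1 by $Ce^{-cLx}$.

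\emph{Case 2: $w(s)\ge f(s)$ for all $s\in[-1,t]$.} This case is empty unless $f(-1)\le0$, so assume $t+1\ge0.9x/\lambda_-$. A job with $0\le y_i(t)<0.9x$ has always been below the line, and so has never been served. In stream $k$, such jobs are released during an interval of length between $0.9x/\mu_k-1$ and $0.9x/\mu_k$. For large $x_0$ and $L_0$, their total work $Y$ has mean at least $0.85xS$. By \eqref{eq:chernoff},
\[
\Prob[Y<0.8xS]\le2e^{-cLx}.
\]

Let $A_m$ be the work released in $(t-m,t]$, and let $Z_m:=A_m-\E A_m$. Suppose that $t-m$ is the last slot before $t$ in which fewer than $M$ jobs were served. All jobs then present were served, so
\[
Mm+Y\le R_{t-m}+A_m.
\]
We have $\E A_m\le(M-0.98)m+CL$. By \eqref{eq:carry}, the probability that $R_{t-m}\ge0.08m+0.02xS$ for some $m$ is at most $Ce^{-cLx}$. Outside the exceptional events found so far, Case~2 therefore implies
\begin{equation}\label{eq:walk}
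Z_m\ge0.9m+0.77xS\quad\text{for some }m\ge0.
\end{equation}

A union bound over $m$ would lose a factor of order $L$, so we use blocks. Let $Q$ be the power of two in $[S,2S)$. For $b=0,1,\ldots$, Lemma~\ref{le:work} with $\theta=1.5/S$ gives
\begin{equation}\label{eq:grid}
\Prob[Z_{bQ}\ge0.85bQ+0.7xS]\le Ce^{-1.05x-0.03b},
\end{equation}
since $0.85\cdot1.5-0.55\cdot1.5^2>0.03$.

For $1\le j\le\log_2Q$, divide $[bQ,(b+1)Q]$ into $2^j$ equal intervals. Take $\theta=400\cdot2^{j/2}/S$, which is at most $400\sqrt{2/S}\le\theta_0$ for large $L_0$. By Lemma~\ref{le:work}, the increment of $Z$ over one of these intervals exceeds $2^{-j/4}(b+x)S/200$ with probability at most
\[
C\exp\big(-2(b+x)2^{j/4}\big).
\]
The sum over all intervals, all $j$ and all $b$ is at most $Ce^{-2x}$.

Suppose that none of these increments is too large and that none of the events in \eqref{eq:grid} occurs. For $bQ\le m<(b+1)Q$, expand $m-bQ$ in binary and use $\sum_{j\ge1}2^{-j/4}<6$. This gives
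\[
Z_m<0.85bQ+0.7xS+0.03(b+x)S\le0.88m+0.73xS,
\]
so \eqref{eq:walk} fails. Altogether,
\[
\Prob[w(t)\ge x]\le Ce^{-1.05x}+Ce^{-cLx}.
\]
Choose $L_0$ so that $cL_0\ge2$, and recall that $2\delta<0.05$.
\end{proof}

\section{An Index Policy for Few Channels}\label{se:few}
With few channels, a single job that keeps failing occupies a substantial part of the capacity, and a different argument is needed. In this section $L$ is fixed, and constants may depend on it. Put
\[
\omega:=\frac\gamma{40},\qquad\xi:=\frac\omega{2M},\qquad\sigma:=\frac{\gamma\xi}{8M}.
\]
Take $\delta\le\sigma/(96L)$, and put $\alpha:=2\delta$ and $c_0:=\lambda_-\delta/2$.

\subsection{Sharing the Channels}
We will see that a queue with load $r$, whose height has weight $g$ in an exponential moment, can be held steady with at most $r+g$ channels. The loads add up to about $L$ and the weights to about one, which accounts for the spare channel. The next lemma gains the strict margin needed for \eqref{eq:block}.

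Consider finitely many \emph{items}, each with a class $\mu_i\in[\lambda_-,\lambda_+]$, a load $r_i\in(0,\delta]$ and a weight $g_i\in(0,1-\alpha]$, where $\sum_ig_i\le1+\alpha$. The \emph{index} of item $i$ is
\[
I_i:=\mu_i\big(1-e^{-g_i/r_i}\big).
\]
An item is \emph{dominant} if $g_i\ge1-\omega$; there is at most one. The \emph{selected set} $\mathcal S$ consists of the dominant item, if any, followed by the remaining items of largest index, up to $M$ items in all.

\begin{lemma}\label{le:share}
If $\sum_ir_i\le L+6\delta L$ and $\sum_ig_i\ge1/2$, then
\[
\sum_i\mu_ig_i-\sum_{i\in\mathcal S}I_i\le-c_0.
\]
\end{lemma}
\begin{proof}
Put $s_i:=g_i/r_i$ and
\[
b_i:=\frac{g_i}{1-e^{-s_i}}=g_i+\frac{r_is_i}{e^{s_i}-1}\le g_i+\frac{2r_i}{2+s_i}.
\]
Consider shares $a_i\in[0,1]$ with $\sum_ia_i\le M$, where a dominant item has share one. Among them, the indicator of $\mathcal S$ minimizes
\[
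F(\mathbf a):=\sum_i(\mu_ig_i-a_iI_i)=\sum_i\mu_ig_i(1-a_i/b_i).
\]
It suffices to exhibit shares with $F\le-c_0$. Call an item \emph{light} if $s_i\le\sigma$. There are three cases.

1) Some item is dominant, with weight $1-\kappa$, where $\alpha\le\kappa\le\omega$. Since $e^{-1/(2\delta)}\le\delta\le\kappa/2$, it contributes at most $-\lambda_-\kappa/2$ to $F$. The other items have total weight at most $2\kappa$. Their $b_i$ are at most one, and sum to at most $L+6\delta L+2\kappa\le L(1+5\kappa)$. Give them $a_i=b_i/(1+5\kappa)$. They contribute at most $10\lambda_+\kappa^2\le\lambda_-\kappa/4$. Hence $F\le-\lambda_-\alpha/4=-c_0$.

In the remaining cases no item is dominant. Then $b_i\le1-\omega/2$, and so $(1+\xi)b_i\le1$ for every $i$.

2) The light items have total load at least $1/2$. Give them share zero, and give the others $a_i=(1+\xi)b_i$. Then
\[
\sum_ia_i\le(1+\xi)\big(M+8\delta L-\tfrac12\big)\le M.
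\]
The light items have total weight at most $\sigma M\le1/4$. Hence
\[
F\le\lambda_+\sigma M-\lambda_-\xi/4=-\lambda_-\xi/8\le-c_0.
\]

3) The light items have total load less than $1/2$. Then
\begin{align*}
\sum_ib_i&\le1+\alpha+\tfrac12+\tfrac2{2+\sigma}\big(L+6\delta L-\tfrac12\big)\\
&\le M+8\delta L-\sigma/6\le M-\sigma/12.
\end{align*}
The shares $a_i=(1+\sigma/(12M))b_i$ are feasible, and they give $F\le-\lambda_-\sigma/(24M)\le-c_0$.
\end{proof}

\subsection{The Policy}
We make all jobs of a stream statistically identical. Put $\bar p_k:=1-e^{-\mu_k}$. A success finishes a job of client $n$ in stream $k$ only with probability $\bar p_k/p_n$. Blank jobs are kept, and finish with probability $\bar p_k$ per service. The queue is then independent of the coins in the trees. By concavity, $p_n\le(1+\delta)\bar p_k$, so \eqref{eq:load} and \eqref{eq:small} give
\begin{equation}\label{eq:load2}
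\sum_k\frac1{\bar p_k\Theta_k}\le(1+\delta)(L+\delta)+\delta L\le L+4\delta L.
\end{equation}

Let $h_k>z_k$ be the heights of the two oldest unfinished jobs of stream $k$. Here jobs that are not yet released are included, with negative heights. Consecutive jobs of the stream differ in height by $\Delta_k:=\mu_k\Theta_k$. The number of streams is bounded, so we can fix a constant $D\ge\max_k\Delta_k$ with
\[
\sum_k\frac{\mu_k}{\bar p_kD}\le\delta.
\]
Call stream $k$ \emph{split} if $h_k-z_k\ge D$.

Let $B>D$ be a large constant. Each stream has a \emph{front item}, which is its oldest unfinished job and has value $h_k-B$. It also has a \emph{second item}, which is the next unfinished job and has value $z_k$. Add two \emph{ground items} of constant value $B$. Writing $x_i$ for the value of item $i$, define
\[
V:=\frac1\beta\ln\sum_{i\ne j}e^{\beta((1-\alpha)x_i+2\alpha x_j)},\quad
\beta:=\frac{c_0}{4(D+\lambda_+)^2},
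\]
where the sum is over ordered pairs. Let $g_i:=\partial V/\partial x_i$.

The normalized terms of the sum form a probability distribution on pairs. The vector $\mathbf g$ is the mean of $(1-\alpha)\mathbf e_i+2\alpha\mathbf e_j$ under this distribution. Hence $0<g_i\le1-\alpha$ and $\sum_ig_i=1+\alpha$. Hoeffding's lemma gives
\begin{equation}\label{eq:smooth}
V(\mathbf x+\mathbf d)\le V(\mathbf x)+\mathbf g\cdot\mathbf d+\beta\|\mathbf d\|_\infty^2.
\end{equation}

Let $k^*$ be a stream with the largest $z_k$. An item of a stream is \emph{ineligible} if its job is not yet released, or if it is the front item of a stream $k\ne k^*$ that is not split. The other items of the streams are \emph{eligible}.

For an eligible item $i$ of stream $k$, put $D_i:=D$ if it is the front item of a split stream, and $D_i:=\Delta_k$ otherwise. Its class is $\mu_k$, and its load is $r_i:=\mu_k/(\bar p_kD_i)\le\delta$. The second items are covered by \eqref{eq:load2}. The split front items add at most $\delta$ to the load, and so does the front item of $k^*$. Thus the eligible load is at most $L+6\delta L$.

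\textit{Potential Index Policy}: In each slot, compute the weights $g_i$, and serve the selected set among the eligible items.

\begin{proposition}\label{pr:few}
For every fixed $L\ge1$ and a sufficiently large constant $B$, the Potential Index Policy satisfies \eqref{eq:block}, with $C$ depending also on $L$.
\end{proposition}
\begin{proof}
\emph{Step 1: ineligible items have little weight.} Take a pair that contains an ineligible item. If its job is unreleased, replace it by a ground item. Otherwise it is a front item of value less than $z_k+D-B$, and we replace it by the second item of $k$ or of $k^*$. In both cases there are two candidates, so one of them differs from the other member of the pair. The replacement multiplies the term by at least $e^{2\alpha\beta(B-D)}$. The original pair thus has probability at most $e^{-2\alpha\beta(B-D)}$. Since the number of pairs is bounded, we can fix $B$ so that the ineligible items have total weight at most $c_0/(4\lambda_+)$.

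\emph{Step 2: drift.} Let $x_{(1)}\ge x_{(2)}$ be the two largest values. If $V$ is large, so is $x_{(1)}$. Compare a pair whose first member is a ground item with the pair formed by the largest item followed by a ground item. The former has probability at most $e^{-\beta(1-3\alpha)(x_{(1)}-B)}$. So there is a constant $V_0$ such that, for $V\ge V_0$, the ground items have total weight at most $3\alpha$. The eligible items then have total weight at least $1/2$.

In one slot, the value of an item of stream $k$ rises by at most $\mu_k$. If its job is served and finishes, the value changes by at most $\mu_k-D_i$. Let $\chi_i$ indicate that the served item $i$ finishes. These indicators are conditionally independent, and we claim that
\begin{equation}\label{eq:gain}
\E e^{-g_iD_i\chi_i}\le e^{-I_i}.
\end{equation}
With $s=g_i/r_i$, the left side is $e^{-\mu_k\psi(s)}$, where
\[
\psi(s):=-\mu_k^{-1}\ln\big(e^{-\mu_k}+\bar p_ke^{-s\mu_k/\bar p_k}\big)\in[0,1).
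\]
We have $\psi(0)=0$ and, by concavity,
\[
\psi'=\frac{1-e^{-\mu_k(1-\psi)}}{1-e^{-\mu_k}}\ge1-\psi.
\]
Hence $\psi(s)\ge1-e^{-s}$, which is \eqref{eq:gain}.

The function $V$ is increasing in each value. Let $\mathcal F_t$ be the history before slot $t$. For $V(t)\ge V_0$, combining \eqref{eq:smooth}, \eqref{eq:gain}, Step~1 and Lemma~\ref{le:share} gives
\[
\ln\E\big[e^{V(t+1)-V(t)}\,\big|\,\mathcal F_t\big]\le-c_0+\frac{c_0}4+\frac{c_0}4=-\frac{c_0}2.
\]
Also, $V(t+1)\le V(t)+2\lambda_+$ always, and $V(0)\le C$. Thus $\E e^{V(t+1)}\le e^{-c_0/2}\E e^{V(t)}+C$, and so $\sup_t\E e^{V(t)}\le C$.

\emph{Step 3: $V$ controls the blocking level.} Suppose that one item exceeds all others in value by at least $B'$. Each pair that does not have it as first member has probability at most $e^{-\beta(1-3\alpha)B'}$, as one sees by putting it first. Since $\alpha<\omega$, for a large constant $B'$ its weight is at least $1-\omega$. It is then eligible by Step~1, and dominant, so it is served.

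Now let an unserved job have height $w>0$. If it is not the oldest unfinished job of its stream, both items of that stream have value at least $w-B$. If it is the oldest, its item has value $w-B$, and some other item has value at least $w-B-B'$. In both cases,
\[
V\ge(1+\alpha)x_{(2)}\ge(1+\alpha)(w-B-B').
\]
Since $\alpha=2\delta$, Markov's inequality gives \eqref{eq:block}.
\end{proof}

\section{Constant-Factor Optimality with One Spare Channel}\label{se:main}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:range}, for every $\varepsilon>0$ there is a constant $C=C(p_-,p_+,\varepsilon)$ such that the following hold for all $N$ and $L$.
\begin{enumerate}
\item For any $u_n\in[0,1]$ with $\sum_nu_n\le L$, there is a policy $\pi$ using $L+1$ channels such that, for all $n$ and all $\tau$,
\[
u_n^\pi\le(1+\varepsilon)u_n,\qquad v_n^\pi(\tau)\le C\nu_n(u_n,\tau).
\]
\item For any policy $\pi'$ using $L$ channels on average, there is a policy $\pi$ using $L+1$ channels such that, for all $n$ and all $\tau$,
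\[
u_n^\pi\le(1+\varepsilon)u_n^{\pi'},\qquad v_n^\pi(\tau)\le Cv_n^{\pi'}(\tau).
\]
\item For all thresholds, all energies and all $\eta\ge0$,
\[
J_{L+1}\le CJ_L^{\rm rel}\le CJ_L.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\delta\le\varepsilon$ as in Lemma~\ref{le:work}, and let $L_0$ be given by Proposition~\ref{pr:many}. For $L\ge L_0$, use the Highest-First Policy. For each of the finitely many $L<L_0$, choose $\delta\le\varepsilon$ as in Section~\ref{se:few}, and use the Potential Index Policy. By Lemma~\ref{le:reduce}, \eqref{eq:achieve} holds with a constant that depends only on $p_\pm$ and $\varepsilon$.

Statement 1) now follows from part 2) of Lemma~\ref{le:relax}, and statement 2) from part 1) of that lemma. For 3), apply 1) to rates that minimize the left side of \eqref{eq:lp} subject to $\sum_nu_n\le L$.
\end{proof}

We next turn to admission control. Suppose that client $n$ requires $v_n^\pi(\tau_n)\le\kappa_n$, where $q_n^{\tau_n}\le\kappa_n<1$. A smaller tolerance cannot be met even on a private channel. Define
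\[
u_n^*:=\max_{1\le j\le\tau_n}\frac{1-\kappa_nq_n^{j-\tau_n}}{jp_n},\qquad
L^*:=\Big\lceil\sum_nu_n^*\Big\rceil.
\]

\begin{corollary}\label{co:admit}
Under Assumption~\ref{as:range}, there are constants $C$ and $d$, depending only on $p_\pm$, such that:
\begin{enumerate}
\item No policy using fewer than $L^*$ channels meets all the requirements.
\item Some policy $\pi$ using $L^*+1$ channels has $v_n^\pi(\tau_n)\le C\kappa_n$ for every $n$.
\item The same policy has $v_n^\pi(\tau_n+d)\le\kappa_n$ for every client with $\kappa_n\le1/(\tau_n+1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $u_n^*\in(0,1]$, and $\nu_n(u,\tau_n)\le\kappa_n$ if and only if $u\ge u_n^*$. So 1) follows from Lemma~\ref{le:relax}, and 2) from Theorem~\ref{th:main} with $\varepsilon=1$.

For 3), let $T_n=1/(p_nu_n^*)$. Since $1-\tau_n/T_n\le\kappa_n$, we have $T_n\le\tau_n+1$. Hence $\phi_n(T_n-\tau_n-d)\le q_n^{d-1}\phi_n(T_n-\tau_n)$ for $d\ge1$. By \eqref{eq:achieve} and Lemma~\ref{le:relax}, $v_n^\pi(\tau_n+d)\le Cq_n^{d-1}\kappa_n$. Take $d$ large.
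\end{proof}

The next theorem shows that the spare channel is necessary, and bounds the price of omitting it.

\begin{theorem}\label{th:nospare}
The following hold.
\begin{enumerate}
\item Under Assumption~\ref{as:range} and for $L\ge2$, Theorem~\ref{th:main} holds with $L$ channels in place of $L+1$, and $Ce^{CN/L^2}$ in place of $C$.
\item For each $p\in(0,1)$ there is $c=c(p)>0$ such that, if $N\ge L$, $\eta=0$, and all clients have $p_n=p$ and $\tau_n=\tau\ge N/(cL)$, then
\[
J_L\ge c\,e^{cN/L^2}J_L^{\rm rel}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For 1), lengthen every $T_n$ by $a:=N/(p_-L(L-1))$. By concavity, the new attempt rates sum to
\[
\sum_n\frac{u_n}{1+ap_nu_n}\le\frac L{1+ap_-L/N}=L-1.
\]
Apply the construction with $L-1$ in place of $L$. By \eqref{eq:lip}, the violation bound in \eqref{eq:achieve} grows by a factor of at most $e^{(1+\lambda_+)a}$.

For 2), write $q=1-p=e^{-\lambda}$, and put
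\[
\vartheta:=\frac{N-L}{pL},\qquad k^*:=\frac{\lambda qN}{8p^2L^2}.
\]
If $N<2L$ or $k^*<1$, then $N/L^2$ is bounded and $J_L\ge J_L^{\rm rel}$ suffices. Otherwise choose $k\in(k^*-1,k^*]$ so that $j:=\vartheta+k$ is an integer. For small $c$ we have $j\le\tau$.

Let each client transmit exactly when $X_n\ge\lceil\vartheta\rceil$. By renewal-reward, as in \cite{Guo}, its attempt rate is $u=1/(1+p\lceil\vartheta\rceil)\le L/N$, and its violation rate is $uq^{\tau-\lceil\vartheta\rceil}$. Hence $J_L^{\rm rel}\le Lq^{\tau-\vartheta-1}$.

Now take any policy using $L$ channels, and any window of $\tau$ slots. With probability at least
\[
P_0:=\Prob[\mathrm{Bin}(Lj,p)\le N-L],
\]
at least $L$ clients have no delivery in the first $j$ slots. Each of them has none in the rest of the window with probability at least $q^{\tau-j}$. Hence $J_L\ge Lq^{\tau-j}P_0$.

With the parameter $p'=p\vartheta/j$, the binomial has the integer mean $N-L$, which is then a median \cite{Kaas}. Its relative entropy with respect to $\mathrm{Bin}(Lj,p)$ is at most
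\[
\frac{Lj(p-p')^2}{pq}=\frac{Lpk^2}{qj}\le\frac{2p^2L^2k^2}{qN}\le\frac{\lambda k}4.
\]
The data processing inequality gives $\frac12\ln(1/P_0)\le\lambda k/4+\ln2$. Therefore
\[
J_L/J_L^{\rm rel}\ge qe^{\lambda k}P_0\ge\tfrac q4\,e^{\lambda(k^*-1)/2},
\]
which proves 2).
\end{proof}

\section{Exact Results for Unslotted Channels}
We finish with a continuous-time model in which the constant is explicit. While client $n$ holds a channel, it delivers at an exponential rate $\lambda_n>0$, and a delivery resets its age $X_n$ to zero. Channels can be reassigned at any instant. The rates $\lambda_n$ are arbitrary.

Fix $u_n\in(0,1]$ with $\sum_nu_n\le L$, and put $a_n:=1/u_n-1$. Suppose that client $n$ holds a channel for a fraction at most $u_n$ of the time. The proof of Lemma~\ref{le:relax}, with real $j$, shows that its violation rate at threshold $\tau$ is at least
\[
\tilde\nu_n(\tau):=\begin{cases}u_ne^{-x},&x\ge0,\\ u_n(1-x),&x<0,\end{cases}
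\qquad x:=\lambda_n\tau-a_n.
\]

\textit{Linear Index Policy}: Give client $n$ the index $y_n:=\lambda_nX_n-a_n$. Assign $M$ channels to the clients with the largest positive indices, breaking ties by client number.

The slope $\lambda_n$ is that of the exponential factor in the Whittle index of \cite{Guo}. It makes each client satisfy its own balance equation, in the manner of partial balance for queueing networks \cite{Kelly}. Let
\[
\Phi(\mathbf y):=\max_{|\mathcal A|\le M}\sum_{n\in\mathcal A}y_n.
\]

\begin{theorem}\label{th:gibbs}
In the unslotted model, the Linear Index Policy has the following properties.
\begin{enumerate}
\item The density proportional to $e^{-\Phi(\mathbf y)}$ on $\prod_n[-a_n,\infty)$ is stationary.
\item Let $M=L+m$ with $m\ge2$. Under this law, client $n$ holds a channel with probability at most $u_n$, and
\[
\Prob[X_n\ge\tau]\le\frac m{m-1}\,\tilde\nu_n(\tau)\quad\text{for all }\tau\ge0.
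\]
\end{enumerate}
\end{theorem}
\begin{proof}
The density is integrable, since $\Phi\ge\sum_ny_n^+/N$. Fix $n$, and let $w$ be the $M$-th largest of the numbers $y_i^+$, $i\ne n$, or $0$ if $N\le M$. Up to ties, client $n$ is served exactly when $y_n>w$. Moreover,
\[
\Phi(\mathbf y)=\Phi(\mathbf y_{-n})+(y_n-w)^+.
\]
Let $f$ be a bounded $C^1$ function with bounded gradient, viewed as a function of $y=y_n$. Integration by parts gives
\[
\int_{-a_n}^\infty\!\!\big[f'(y)+\bm1\{y>w\}(f(-a_n)-f(y))\big]e^{-(y-w)^+}dy=0.
\]
The bracket, multiplied by $\lambda_n$, is the term of client $n$ in the generator. Summing over $n$ shows that the density is a constant solution of the forward equation. The motion between jumps is a translation and the jump rates are bounded. Hence Duhamel's formula and Gronwall's inequality give uniqueness for that equation, which proves 1).

Let $\E'$ denote expectation under the corresponding density for the system without client $n$. Integrating over $y_n$ shows that client $n$ is served with probability $1/(1+a_n+\E'w)\le u_n$, and that
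\[
\Prob[y_n\ge x]\le u_n\,\E'\!\int_x^\infty e^{-(y-w)^+}dy\le\tilde\nu_n(\tau)\,\E'e^w.
\]
It remains to bound $\E'e^w$, and we may assume $N>M$. On $w>0$, the density of $w$ is proportional to
\[
\psi(w):=e^{-Mw}\sum_{|\mathcal A|=M}\ \prod_{i\notin\mathcal A}(a_i+w),
\]
where all indices differ from $n$. Take independent Bernoulli variables with means $b_i:=1/(1+a_i+w)\le u_i$. Let $P_j$ be the probability that their sum is $j$, and let $P_j^{(i)}$ be the same probability with variable $i$ omitted. Differentiation gives
\[
\frac{\psi'}{\psi}=-M+\frac{(M+1)P_{M+1}}{P_M}=-M+\sum_ib_i\frac{P_M^{(i)}}{P_M}.
\]
A sum of independent Bernoulli variables is unimodal, with its modes within one of its mean \cite{Darroch}. The means here are at most $L\le M-2$, so $P_{M-1}^{(i)}\ge P_M^{(i)}$. Thus
\[
P_M=b_iP_{M-1}^{(i)}+(1-b_i)P_M^{(i)}\ge P_M^{(i)},
\]
and $\psi'/\psi\le-m$. Conditionally on $w>0$, the variable $w$ is therefore stochastically smaller than an exponential variable of rate $m$. It follows that $\E'e^w\le m/(m-1)$.
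\end{proof}

\end{document}
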